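# A testing argument for the scalability of Metropolis-within-Gibbs schemes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ascolani, Roberts and Zanella compared coordinate-wise MCMC with the Gibbs sampler through conditional conductance. They deduced that Metropolis-within-Gibbs schemes for two-level hierarchical models have mixing times that stay bounded as the number of groups grows. We derive both results from one observation: a set with small flux in one coordinate is close to a set that does not depend on that coordinate. In a hierarchical model, a bottleneck would therefore give an almost perfect test between hyperparameters at distance $J^{-1/2}$, where $J$ is the number of groups. A Kullback–Leibler computation rules this out. The proof needs no dimensionality reduction, perturbation theory or central limit theorem for the local parameters, and it removes two of the original assumptions.

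## 1 Introduction

The Gibbs sampler (GS) and its Metropolis-within-Gibbs (MwG) variants are standard tools for fitting Bayesian hierarchical models. In practice, the number of iterations they require often does not grow with the size of the model. Ascolani, Roberts and Zanella [1] explained this for non-conjugate models in two steps. Their Theorem 1 and Corollary 1 compare a general coordinate-wise scheme with GS. Their Theorem 5 and Corollary 2, where most of the work lies, give dimension-free bounds for hierarchical models. This paper gives simpler proofs of both steps.

### 1.1 Motivating example: bottlenecks in hierarchical models

Consider a posterior for a hyperparameter $\psi$ and local parameters $\boldsymbol\theta=(\theta_1,\dots,\theta_J)$, and a set $A$ that the sampler rarely leaves. Since updates of $\boldsymbol\theta$ rarely leave it, $A$ is close to a set $\{\psi\in U\}$. Since updates of $\psi$ rarely leave it, $A$ is also close to a set $\{\boldsymbol\theta\in V\}$. Checking whether $\boldsymbol\theta\in V$ is then an accurate test of $\psi\in U$ against $\psi\notin U$.

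However, two posterior draws of $\psi$ differ by order $J^{-1/2}$. Each $\theta_j$ carries information of order $1/J$ about such a difference, so the total information is bounded and no accurate test exists. The proofs below follow this outline.

### 1.2 Objective and structure of the paper

The proof of dimension-free mixing in [1] proceeds as follows:

1. It reduces GS to a chain on $\psi$ and a sufficient statistic.
2. It imports from [2] a joint Gaussian limit for this pair in total variation.
3. It applies a convergence theorem for the Gaussian GS.
4. It transfers the result to finite $J$ by perturbation bounds.
5. It passes from conductance to mixing times and back, to undo the reduction.
6. It compares MwG with GS.

We bound the conductance of MwG directly, and steps 1–5 disappear. So do assumptions (B5) and (B6) of [1], which are conditions on characteristic functions needed in step 2. Beyond basic probability and analysis, we quote two classical facts: the Bernstein–von Mises theorem for $\psi$ alone, which [1] also uses, and the Bretagnolle–Huber inequality.

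Section 2 recalls the link between conductance and mixing. Section 3 gives the comparison with GS (Theorem 1) and the testing bound. Section 4 gives dimension-free mixing (Theorem 2), followed by an extension to local priors outside the exponential family. All proofs are in the Appendix, and none uses a result of [1].

### 1.3 Related literature

Theorem 1, Corollary 1 and the notion of conditional conductance are due to [1], as is Theorem 2 under the additional assumptions (B5)–(B6). We know of no proof of the latter other than the one outlined above.

The original proof of Theorem 1 is already elementary, so the gain there is modest. Like that proof and the Dirichlet form comparison of Qin, Ju and Wang [9], ours conditions on the coordinates left unchanged. Our argument for the upper bound is that of [9]. Gao, Roberts and Wang [4] give comparisons for deterministic scans.

Bounding conductance through overlap is a classical method [8]. Belloni and Chernozhukov [3] combined it with posterior asymptotics for random walk Metropolis, and Goyal, Deligiannidis and Kantas [5] applied it to GS. Closest to our Proposition 1 is Corollary 1.2 of Lee and Zhang [7]. It treats exact data augmentation through the overlap of the latent conditionals and an isoperimetric inequality for the marginal. We allow inexact updates, and we avoid isoperimetry by comparing two independent draws.

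Kamatani [6] proved local consistency of exact data augmentation under differentiability in quadratic mean, by identifying a limiting chain. We borrow this hypothesis in Section 4.3.

## 2 Mixing times and approximate conductance

All spaces are standard Borel and all sets are measurable. Let $P$ be a $\pi$-reversible Markov kernel on $\mathcal X$. For $s\in[0,1/2)$, its flux and $s$-conductance are

$$
P(\partial A)=\int_A P(x,A^c)\,\pi(dx),\qquad
\Phi_s(P)=\inf\Big\{\frac{P(\partial A)}{\pi(A)}:\ s<\pi(A)\le\frac12\Big\},
$$

with empty infima set to $1$. Reversibility gives $P(\partial A)=P(\partial A^c)$.

A distribution $\mu$ is $M$-warm if $\mu\le M\pi$. We write $t_{mix}(P,\epsilon,M)$ for the least $t$ such that $\|\mu P^t-\pi\|_{TV}<\epsilon$ for every $M$-warm $\mu$. The following weak form of the Lovász–Simonovits bound [8] suffices for us. We include its standard level-set proof.

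**Lemma 1.** *Let $P$ be reversible and positive semi-definite. For $M\ge1$, $\epsilon\in(0,1)$ and $s=\epsilon/(2M)$,*

$$
t_{mix}(P,\epsilon,M)\le 1+\frac{M}{\epsilon^2\,\Phi_s(P)^2}.
$$

## 3 Coordinate-wise MCMC

Let $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_d$ and $P=d^{-1}\sum_iP_i$. The kernel $P_i$ fixes $x_{-i}$ and moves $x_i$ according to a kernel $P_i^{x_{-i}}$. As in [1], the latter is reversible and positive semi-definite with respect to the conditional distribution $\pi_i(\cdot\mid x_{-i})$. Integrating over $x_{-i}$ shows that $P_i$ and $P$ have the same two properties with respect to $\pi$.

The choice $P_i^{x_{-i}}(x_i,\cdot)=\pi_i(\cdot\mid x_{-i})$ gives the GS kernel $G=d^{-1}\sum_iG_i$. The conditional conductances on a set $K\subseteq\mathcal X$ are

$$
\kappa_i(P_i,K)=\inf_{x\in K}\Phi_0\big(P_i^{x_{-i}}\big),\qquad \kappa(P,K)=\min_i\kappa_i(P_i,K).
$$

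An exact update has flux $a(1-a)$ through a set of probability $a$, so $\kappa(G,\mathcal X)\ge1/2$.

### 3.1 Comparison with the Gibbs sampler

Both main results rest on the next lemma.

**Lemma 2.** *Let $A,K\subseteq\mathcal X$ and $0<\kappa\le\kappa_i(P_i,K)$. There is a set $B$, whose indicator depends only on $x_{-i}$, such that*

$$
\pi(A\triangle B)\le \frac{P_i(\partial A)}{\kappa}+\pi(A\cap K^c).
$$

The flux $G_i(\partial A)$ is the squared $L^2(\pi)$ distance from $1_A$ to the functions of $x_{-i}$. The comparison of [1] follows at once.

**Theorem 1.** *For all $A,K\subseteq\mathcal X$ and $i=1,\dots,d$,*

$$
\kappa_i(P_i,K)\big(G_i(\partial A)-\pi(A\cap K^c)\big)\le P_i(\partial A)\le G_i(\partial A).
$$

**Corollary 1.** *For $s\in[0,1/2)$ we have $\kappa(P,\mathcal X)\Phi_s(G)\le\Phi_s(P)\le\Phi_s(G)$. If $s>0$, then for every $K$,*

$$
\Phi_s(P)\ge\kappa(P,K)\Phi_s(G)-\frac{\pi(K^c)}{s}\cdot\frac1d\sum_{i=1}^d\kappa_i(P_i,K).
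$$

### 3.2 Two blocks and hypothesis testing

Let $d=2$, and define the overlap of two conditional distributions by

$$
\omega(x_1,x_1')=1-\|\pi_2(\cdot\mid x_1)-\pi_2(\cdot\mid x_1')\|_{TV}.
$$

By the definition of total variation, every $V\subseteq\mathcal X_2$ satisfies Le Cam's two-point bound

$$
\pi_2(V^c\mid x_1)+\pi_2(V\mid x_1')\ge\omega(x_1,x_1').\tag{1}
$$

Combining (1) with Lemma 2 in each coordinate gives the following.

**Proposition 1.** *Let $s\in(0,1/2)$, $c\in(0,1]$ and $\kappa(P,K)\ge\kappa>0$. Let $X_1,X_1'$ be independent draws from the first marginal of $\pi$. If*

$$
\Pr\big(\omega(X_1,X_1')<c\big)\le\frac s8\qquad\text{and}\qquad\pi(K^c)\le\frac{cs}{32},
$$

*then $\Phi_s(P)\ge c\kappa/16$.*

## 4 High-dimensional hierarchical models

Consider the model

$$
Y_j\mid\theta_j\sim f(\cdot\mid\theta_j),\qquad \theta_j\mid\psi\overset{iid}{\sim}p(\cdot\mid\psi),\qquad\psi\sim p_0,\qquad j=1,\dots,J,
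$$

with $\theta_j\in\mathbb R^\ell$ and $\psi\in\mathbb R^D$. The likelihood $f$ is an arbitrary density with respect to a $\sigma$-finite measure. The local prior is an exponential family,

$$
p(\theta\mid\psi)\propto h(\theta)\exp\{\eta(\psi)^\top T(\theta)\},\tag{2}
$$

where $\eta$ and $T$ take values in $\mathbb R^S$. Let $\pi_J$ be the posterior of $(\psi,\boldsymbol\theta)$ given $Y_{1:J}$. Let $P_J$ be a coordinate-wise kernel for $\pi_J$ with the two blocks $\psi$ and $\boldsymbol\theta$, and let $G_J$ be the corresponding GS kernel.

### 4.1 Statistical assumptions

Write $g(y\mid\psi)=\int f(y\mid\theta)p(\theta\mid\psi)\,d\theta$. Let $m_k(\psi\mid y)$, $m_{kl}(\psi\mid y)$ and $m^{(6)}_k(\psi\mid y)$ be the expectations of $T_k(\theta_1)$, $T_k(\theta_1)T_l(\theta_1)$ and $T_k(\theta_1)^6$ given $\psi$ and $Y_1=y$. Put $m=(m_1,\dots,m_S)$. The following assumptions, and their labels, are those of [1].

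- **(B1)** The $Y_j$ are i.i.d. with density $g(\cdot\mid\psi^*)$. The family $g$ is identifiable, and $\sqrt{g(y\mid\psi)}$ is continuously differentiable in $\psi$ for each $y$. The density $p_0$ is continuous and positive near $\psi^*$.
- **(B2)** For some compact neighbourhood $\Psi$ of $\psi^*$, there are tests of $\psi^*$ against $\Psi^c$, based on $Y_{1:J}$, whose type I error and worst-case type II error tend to zero.
- **(B3)** The Fisher information $\mathcal I(\psi)$ of $g$ is continuous and invertible.
- **(B4)** The moments above are finite. On a ball around $\psi^*$, the $m_k$ are twice differentiable, and the $m_{kl}$ and $m_k^{(6)}$ are differentiable. At $y=Y_1$, the second partial derivatives of $m_k$ and the first partial derivatives of $m_{kl}$, $m_km_l$ and $m_k^{(6)}$ have expected absolute values bounded uniformly over the ball. The matrix $E[\operatorname{Cov}(T(\theta_1)\mid\psi^*,Y_1)]$ is invertible.
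- **(C)** For some neighbourhood $S^*$ of $\psi^*$ and some $\kappa>0$, both independent of $J$ and the data, $\kappa(P_J,S^*\times\mathbb R^{J\ell})\ge\kappa$.

We write $Q$ for the law of the data, and $o_Q(1)$ for a term that tends to zero in $Q$-probability.

Let $\Pi_J$ be the posterior law of $u=\sqrt J(\psi-\psi^*)$. Under (B1)–(B3), the Bernstein–von Mises theorem states that

$$
\|\Pi_J-N_J\|_{TV}=o_Q(1),\qquad N_J=N\big(\Delta_J,\mathcal I(\psi^*)^{-1}\big),\tag{3}
$$

for a tight sequence of statistics $\Delta_J$. See [11, Theorem 10.1 and Lemmas 7.6, 10.4, 10.6], collected in this form in [2, Theorem 3.1].

We also use the inequalities of Le Cam and Bretagnolle–Huber [10, Lemmas 2.3 and 2.6]. For probability measures $\mu$ and $\nu$,

$$
1-\|\mu-\nu\|_{TV}\ \ge\ \frac12\Big(\int\sqrt{d\mu\,d\nu}\Big)^2\ \ge\ \frac12e^{-\mathrm{KL}(\mu\|\nu)}.\tag{4}
$$

### 4.2 Dimension-free mixing of MwG

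Let $\pi_J^\psi$ be the law of $\boldsymbol\theta$ given $\psi$ and $Y_{1:J}$. By (2), the log-density of $\pi_J^\psi$ with respect to $\pi_J^{\psi'}$ is $(\eta(\psi)-\eta(\psi'))^\top\sum_jT(\theta_j)$ plus a constant. Integrating it against both laws and subtracting gives

$$
\mathrm{KL}(\pi_J^\psi\|\pi_J^{\psi'})+\mathrm{KL}(\pi_J^{\psi'}\|\pi_J^{\psi})
=\big(\eta(\psi)-\eta(\psi')\big)^\top\sum_{j=1}^J\big(m(\psi\mid Y_j)-m(\psi'\mid Y_j)\big).\tag{5}
$$

At the posterior scale, the first factor is of order $J^{-1/2}$ and the second is of order $J^{1/2}$. This requires two regularity properties. They are not listed in (B4), so we check that they follow from it.

**Lemma 3.** *Under (B1) and (B4), the map $\eta$ is Lipschitz near $\psi^*$, and $E|\nabla m(\psi^*\mid Y_1)|<\infty$.*

Put $\psi_u=\psi^*+u/\sqrt J$ and $\omega_J(u,u')=1-\|\pi_J^{\psi_u}-\pi_J^{\psi_{u'}}\|_{TV}$.

**Proposition 2.** *Under (B1) and (B4), there is a constant $\Lambda\in(0,\infty)$ such that, for all fixed $u,u'\in\mathbb R^D$,*

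$$
Q\Big(\omega_J(u,u')<\tfrac12e^{-\Lambda|u-u'|^2}\Big)\to0\qquad\text{as }J\to\infty.\tag{6}
$$

Averaging (6) by means of (3) verifies the hypotheses of Proposition 1 and gives the main result.

**Theorem 2.** *Assume (B1)–(B4) and (C). For each $s\in(0,1/2)$ there is a constant $c(s)>0$, not depending on the choice of $P_J$, such that*

$$
Q\big(\Phi_s(P_J)\ge\kappa\,c(s)/16\big)\to1\qquad\text{as }J\to\infty.
$$

*Consequently, for all $M\ge1$ and $\epsilon>0$ there is a deterministic $t^*<\infty$, independent of $J$, such that*

$$
Q\big(t_{mix}(P_J,\epsilon,M)\le t^*\big)\to1\qquad\text{as }J\to\infty.
$$

**Remark 1.** The second assertion is Corollary 2 of [1], without (B5)–(B6). Since $G_J$ satisfies (C) with $\kappa=1/2$, the first assertion contains Theorem 5 of [1]. Thus GS needs no separate analysis.

### 4.3 Local priors outside the exponential family

This subsection is not needed for the results of [1]. The proof of Theorem 2 uses (2) and (B4) only through (6), and (6) also follows from a condition on the local prior alone.

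**Proposition 3.** *Replace (2) and (B4) by the assumption that $\psi\mapsto\sqrt{p(\cdot\mid\psi)}$ is differentiable at $\psi^*$ as a map into $L^2(d\theta)$. Then Proposition 2 and Theorem 2 remain true.*

This allows, for example, Student-$t$ random effects with unknown location and scale. These have no sufficient statistic of fixed dimension, so the reduction used in [1, 2] is not available.

## 5 Discussion

The proof identifies three sources of dimension-free mixing. The conditional updates are good near $\psi^*$, the posterior of $\psi$ has width $J^{-1/2}$, and the local parameters cannot locate $\psi$ on a finer scale. The limiting dynamics of the sampler play no role.

The constants are cruder as a result. The statements in [1] assert only that they exist, but the proof given there yields a $t^*$ that is polylogarithmic in $M/\epsilon$, whereas ours is polynomial. The Gaussian limit of [2] remains the appropriate tool for computing sharp asymptotic rates.

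## References

[1] F. Ascolani, G. O. Roberts and G. Zanella. Scalability of Metropolis-within-Gibbs schemes for high-dimensional Bayesian models. arXiv:2403.09416.

[2] F. Ascolani and G. Zanella. Dimension-free mixing times of Gibbs samplers for Bayesian hierarchical models. *Ann. Statist.* 52 (2024), 869–894. Numbering as in arXiv:2304.06993.

[3] A. Belloni and V. Chernozhukov. On the computational complexity of MCMC-based estimators in large samples. *Ann. Statist.* 37 (2009), 2011–2055.

[4] M. Gao, G. O. Roberts and A. Q. Wang. Weak Poincaré inequalities for two-component deterministic-scan Metropolis-within-Gibbs samplers. arXiv:2602.14692.

[5] A. Goyal, G. Deligiannidis and N. Kantas. Mixing time bounds for the Gibbs sampler under isoperimetry. arXiv:2506.22258.

[6] K. Kamatani. Local consistency of Markov chain Monte Carlo methods. *Ann. Inst. Statist. Math.* 66 (2014), 63–74.

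[7] H. Lee and K. Zhang. Fast mixing of data augmentation algorithms: Bayesian probit, logit, and lasso regression. arXiv:2412.07999.

[8] L. Lovász and M. Simonovits. Random walks in a convex body and an improved volume algorithm. *Random Structures Algorithms* 4 (1993), 359–412.

[9] Q. Qin, N. Ju and G. Wang. Spectral gap bounds for reversible hybrid Gibbs chains. *Ann. Statist.* 53 (2025), 1613–1638.

[10] A. B. Tsybakov. *Introduction to Nonparametric Estimation.* Springer, 2009.

[11] A. W. van der Vaart. *Asymptotic Statistics.* Cambridge University Press, 1998.

## Appendix A: Proofs

### A.1 Proof of Lemma 1

Assume $\Phi_s=\Phi_s(P)>0$, and let $\mu$ be $M$-warm with density $w_0$ with respect to $\pi$. Then $\|w_0\|^2_{L^2(\pi)}\le M$, and $\mu P^t$ has density $w=P^tw_0\in[0,M]$. The spectrum of $P$ lies in $[0,1]$, where $\lambda^{2t}(1-\lambda)\le1/(2t)$. Hence

$$
\iint(w(x)-w(y))^2\,\pi(dx)P(x,dy)=2\langle w,(I-P)w\rangle\le M/t.
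$$

Every set $A$ satisfies $\pi(A)\pi(A^c)\le s+P(\partial A)/\Phi_s$. Taking $A=\{w>r\}$ and integrating over $r\in[0,M]$ gives

$$
\frac12\iint|w(x)-w(y)|\,\pi(dx)\pi(dy)\le Ms+\frac1{2\Phi_s}\iint|w(x)-w(y)|\,\pi(dx)P(x,dy).
$$

By Jensen's inequality, the left side is at least $\frac12\int|w-1|\,d\pi=\|\mu P^t-\pi\|_{TV}$. By Cauchy–Schwarz, the right side is at most $\epsilon/2+\sqrt{M/t}/(2\Phi_s)$. This is below $\epsilon$ once $t>M/(\epsilon\Phi_s)^2$. ∎

### A.2 Proof of Lemma 2

Let $a(x_{-i})$ be the conditional probability of the section of $A$ at $x_{-i}$. Let $q(x_{-i})$ be the flux of $P_i^{x_{-i}}$ through that section, so that $\int q\,d\pi=P_i(\partial A)$. Define

$$
F=\{x:\ q\ge\kappa\min(a,1-a)\},\qquad B=F\cap\{a>1/2\}.
$$

Both sets depend only on $x_{-i}$. A section and its complement have the same flux, so $K\subseteq F$.

On $F$ we have $\pi(A\triangle B\mid x_{-i})=\min(a,1-a)\le q/\kappa$. The part of $A\triangle B$ outside $F$ is $A\cap F^c\subseteq A\cap K^c$. Integrating the first bound and adding the second proves the claim. ∎

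### A.3 Proofs of Theorem 1 and Corollary 1

The function $a=G_i1_A$ is the orthogonal projection of $1_A$ onto the functions of $x_{-i}$ in $L^2(\pi)$. If $\kappa_i(P_i,K)=0$, the lower bound is trivial. Otherwise take $B$ from Lemma 2 with $\kappa=\kappa_i(P_i,K)$. The lower bound follows from

$$
G_i(\partial A)=\|1_A-a\|^2\le\|1_A-1_B\|^2=\pi(A\triangle B).
$$

The operator $P_i$ is self-adjoint, positive semi-definite and fixes $a$. Therefore

$$
P_i(\partial A)=\langle1_A-a,(I-P_i)(1_A-a)\rangle\le\|1_A-a\|^2=G_i(\partial A).
$$

For the corollary, average over $i$, divide by $\pi(A)\in(s,1/2]$ and take the infimum over $A$. ∎

### A.4 Proof of Proposition 1

Let $s<\pi(A)\le1/2$. Lemma 2 gives sets $B_1=\mathcal X_1\times V$ and $B_2=U\times\mathcal X_2$ with

$$
\delta:=\pi(A\triangle B_1)+\pi(A\triangle B_2)\le\frac{2P(\partial A)}\kappa+\frac{cs}{16}.
$$

The event $\{X_1\in U,\ X_1'\notin U,\ \omega(X_1,X_1')\ge c\}$ has probability at least $\pi(B_2)\pi(B_2^c)-s/8$. Integrating (1) over this event gives

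$$
c\Big(\pi(B_2)\pi(B_2^c)-\frac s8\Big)\le\pi(U\times V^c)+\pi(U^c\times V)=\pi(B_1\triangle B_2)\le\delta.
$$

The map $z\mapsto z(1-z)$ is $1$-Lipschitz on $[0,1]$ and $c\le1$, so

$$
\frac{\pi(A)}2\le\pi(A)\pi(A^c)\le\pi(B_2)\pi(B_2^c)+\delta\le\frac s8+\frac{2\delta}c\le\frac s4+\frac{4P(\partial A)}{c\kappa}.
$$

Since $s<\pi(A)$, we conclude that $P(\partial A)\ge c\kappa\,\pi(A)/16$. ∎

### A.5 Proof of Lemma 3

*Lipschitz continuity.* By (B4) and the law of large numbers, we can fix $n$ and data $y_{1:n}$ such that $W=\sum_{j\le n}T(\theta_j)$ has positive definite covariance under $\pi_n^{\psi^*}$. Let $\bar m(\psi)$ be the mean of $W$ under $\pi_n^\psi$, and let $E_\psi$ denote expectation under that law.

By the differentiability in (B4), on a small ball around $\psi^*$ the map $\bar m$ is $L_0$-Lipschitz for some $L_0$, the covariance of $W$ is uniformly positive definite, and its sixth moments are bounded. So there are $\alpha,\beta>0$ such that, for every $\psi$ in the ball and every unit vector $v$, the variable $Z=v^\top(W-\bar m(\psi))$ satisfies

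$$
E_\psi Z=0,\qquad E_\psi Z^2\ge\alpha,\qquad E_\psi|Z|^3\le\beta.
$$

Let $\varphi(t)=\log E_\psi e^{tZ}$. Since $e^z\ge1+z+z^2/2+z^3/6$ for all real $z$, there is $t_0=t_0(\alpha,\beta)>0$ such that $\varphi(t)\ge\alpha t^2/4$ on $[0,t_0]$.

Take $\psi,\psi'$ in the ball with $\eta(\psi')-\eta(\psi)=rv$, where $r>0$ and $|v|=1$. Then $d\pi_n^{\psi'}/d\pi_n^\psi=e^{rZ-\varphi(r)}$, so $\varphi(r)=\mathrm{KL}(\pi_n^\psi\|\pi_n^{\psi'})$. By convexity, $\varphi(t)/t$ is nondecreasing. Together with (5), this gives

$$
\frac\alpha4\min(r,t_0)\le\frac{\varphi(r)}r\le|\bar m(\psi)-\bar m(\psi')|\le L_0|\psi-\psi'|.
$$

On a small enough ball the right side is below $\alpha t_0/4$. The minimum then equals $r$, so $r\le(4L_0/\alpha)|\psi-\psi'|$.

*Integrability.* Fix $k$ and a coordinate vector $v$. Let $b(t)=m_k(\psi^*+tv\mid Y_1)$ for $t\in[0,\rho]$, where $\rho$ is smaller than the radius in (B4). The mean value theorem and a change of variables give, respectively,

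$$
|b'(0)|\le\frac{|b(\rho)-b(0)|}\rho+\int_0^\rho|b''|\,dt,
\qquad
\frac{(b(\rho)-b(0))^2}2\le\Big|\int_{b(0)}^{b(\rho)}2|z|\,dz\Big|\le\int_0^\rho|(b^2)'|\,dt.
$$

Both integrals over $[0,\rho]$ have finite expectation, by (B4) and Tonelli's theorem. Hence $E|b'(0)|<\infty$. ∎

### A.6 Proof of Proposition 2

By Lemma 3, $\eta$ has a Lipschitz constant $L>0$ near $\psi^*$, and the matrix $\Gamma=E[\nabla m(\psi^*\mid Y_1)]$ is well defined. For fixed $u$, Taylor's formula with integral remainder and (B4) give

$$
E\big|m(\psi_u\mid Y_1)-m(\psi^*\mid Y_1)-J^{-1/2}\nabla m(\psi^*\mid Y_1)\,u\big|=O(1/J).
$$

Summing over $j$ and using the law of large numbers, we obtain

$$
J^{-1/2}\sum_{j=1}^J\big(m(\psi_u\mid Y_j)-m(\psi^*\mid Y_j)\big)=\Gamma u+o_Q(1).
$$

Apply this to $u$ and $u'$ in (5), and use $|\eta(\psi_u)-\eta(\psi_{u'})|\le L|u-u'|/\sqrt J$ for large $J$. This gives

$$
\mathrm{KL}(\pi_J^{\psi_u}\|\pi_J^{\psi_{u'}})\le L\|\Gamma\|\,|u-u'|^2+o_Q(1).
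$$

For $u\ne u'$, (4) now yields (6) with $\Lambda=L\|\Gamma\|+1$. For $u=u'$ the overlap equals $1$. ∎

### A.7 Proof of Theorem 2

Let $\mathcal B_J$ be the data-dependent set of pairs $(u,u')$ with $\omega_J(u,u')<\frac12e^{-\Lambda|u-u'|^2}$. The density of $N_J$ is bounded by a constant $C$ that depends on neither $J$ nor the data. By Fubini's theorem, for every $r>0$,

$$
E\big[N_J^{\otimes2}(\mathcal B_J)\big]\le2E\big[N_J(|u|>r)\big]+C^2\iint_{|u|,|u'|\le r}Q\big((u,u')\in\mathcal B_J\big)\,du\,du'.
$$

The integral tends to zero by (6) and bounded convergence. The first term is small for large $r$, uniformly in $J$, because $\Delta_J$ is tight. Hence $N_J^{\otimes2}(\mathcal B_J)=o_Q(1)$.

Under $N_J^{\otimes2}$, the difference $u-u'$ has the fixed law $N(0,2\mathcal I(\psi^*)^{-1})$. We can therefore choose a deterministic $R$ with $N_J^{\otimes2}(|u-u'|>R)\le s/16$. Put $c(s)=\frac12e^{-\Lambda R^2}$. By (3),

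$$
\Pi_J^{\otimes2}\big(\omega_J<c(s)\big)\le\frac s{16}+N_J^{\otimes2}(\mathcal B_J)+2\|\Pi_J-N_J\|_{TV}=\frac s{16}+o_Q(1).
$$

For $K=S^*\times\mathbb R^{J\ell}$, (3) also gives $\pi_J(K^c)=o_Q(1)$. Both hypotheses of Proposition 1 thus hold with probability tending to one, which proves the first assertion.

For the second, we may assume $\epsilon<1$. Lemma 1 with $s=\epsilon/(2M)$ gives the claim with

$$
t^*=1+\frac{256\,M}{\epsilon^2\kappa^2c(s)^2}.
$$

∎

### A.8 Proof of Proposition 3

It suffices to prove (6) for $u\ne u'$. Put $\xi_u(y,\theta)=\sqrt{f(y\mid\theta)p(\theta\mid\psi_u)}$, and let $\|\cdot\|_y$ be the $L^2(d\theta)$ norm at fixed $y$. Thus $\|\xi_0\|_y^2=g(y\mid\psi^*)$.

Let $\zeta$ be the derivative of $\sqrt{p(\cdot\mid\psi)}$ at $\psi^*$, and let $C=\int|\zeta|^2d\theta$. Since $f$ integrates to one in $y$, the function $\sqrt J(\xi_u-\xi_{u'})$ converges to $\sqrt f\,(u-u')^\top\zeta$ in $L^2(dy\,d\theta)$. Hence

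$$
a_J(y)=J\,\|\xi_u-\xi_{u'}\|_y^2\big/\|\xi_0\|_y^2
$$

converges in $L^1$ of the law of $Y_1$ to a function $a$ with mean at most $C|u-u'|^2$. It follows that

$$
\frac1J\sum_{j\le J}a_J(Y_j)\le C|u-u'|^2+o_Q(1),\qquad\frac1J\max_{j\le J}a_J(Y_j)=o_Q(1).\tag{7}
$$

Indeed, both statements hold for the fixed integrable function $a$, and $J^{-1}\sum_j|a_J-a|(Y_j)$ tends to zero in mean.

Apply the second statement to the pairs $(u,0)$ and $(u',0)$. With probability tending to one, $\|\xi_u\|_{Y_j}$ and $\|\xi_{u'}\|_{Y_j}$ are then at least $\frac12\|\xi_0\|_{Y_j}$ for all $j\le J$.

The square roots of the two conditional densities of $\theta_j$ are $\xi_u/\|\xi_u\|_{Y_j}$ and $\xi_{u'}/\|\xi_{u'}\|_{Y_j}$. Let $H_j$ be their $L^2(d\theta)$ distance. The inequality $\big\|v/\|v\|-w/\|w\|\big\|\le2\|v-w\|/\|v\|$ and (7) give

$$
H_j^2\le16\,a_J(Y_j)/J\le1\qquad\text{for all }j\le J,
$$

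with probability tending to one. On this event, (4) and the conditional independence of the $\theta_j$ yield

$$
\omega_J(u,u')\ge\frac12\prod_{j\le J}\Big(1-\frac{H_j^2}2\Big)^2\ge\frac12\exp\Big(-2\sum_{j\le J}H_j^2\Big).
$$

By (7), this proves (6) with $\Lambda=32C+1$. ∎
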